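# The cosine measure of a function with overlapping descent cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cosine measure of a function at a point, introduced by Hare, Jarry-Bolduc and Planiden, says how good a set of directions must be to guarantee descent. When it is positive, their algorithm computes it provided that the descent directions form disjoint polyhedral cones. We determine what can be computed when the cones overlap. Consider a minimum of $k$ convex piecewise-linear functions with rational gradients, where $k$ is fixed and the dimension is part of the input. Let $r=\sqrt{1-\max\{\operatorname{cm},0\}^2}$. For every $k\ge2$, we identify a constant $\alpha_k$ such that $r$ can be approximated in polynomial time within every factor above $\alpha_k$, while every factor below $\alpha_k$ is NP-hard. The constant is defined by coverings of a Euclidean ball by $k$ boxes, and
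$$\alpha_2=4-2\sqrt2,\qquad \alpha_k=\frac{2}{\sqrt\pi}\sqrt{\ln k}+O(1).$$
We also prove that, already for two cones, comparing the cosine measure with a given threshold is complete for the existential theory of the reals.

**Keywords** Cosine measure · Descent directions · Nonconvex cones · Hardness of approximation · Existential theory of the reals

## 1 Introduction

Direct search methods look for descent along a prescribed set of directions, and the quality of that set is described by its *cosine measure* [13]. Algorithms for the cosine measure of a finite set appear in [7, 17], and the problem is NP-hard [9]. Hare, Jarry-Bolduc and Planiden [8] define the cosine measure $\operatorname{cm}(F;x)$ of a *function* $F$ at a point $x$. They prove that a closed set of directions with a larger cosine measure contains a descent direction.

Algorithm 2 of [8] computes $\operatorname{cm}(F;x)$ when it is positive and the descent directions form a union of pairwise disjoint polyhedral cones. It solves one second-order conic program per cone. A planar example in [8, Section 4.2] shows that the answer can be wrong if the cones overlap. Overlap arises as soon as one takes the minimum of two finite-max functions.

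The goal of this paper is to find how far disjointness can be relaxed. We take $k$ cones given by rational inequalities, with $k$ fixed, and consider the radius $r$ of the largest ball that is centered at a unit vector and lies in their union. When the cosine measure is nonnegative, $r=\sqrt{1-\operatorname{cm}^2}$. There are two main results.

- For each $k\ge 2$, the threshold for approximating $r$ in polynomial time is exactly a geometric constant $\alpha_k$, unless P = NP (Theorem 7). It equals $4-2\sqrt2\approx1.17$ for two cones and grows like $(2/\sqrt\pi)\sqrt{\ln k}$. The ball we compute lies entirely in the union, however thin the cones or their overlaps are.
- For each $k\ge 2$, the exact decision problem is $\exists\mathbb R$-complete (Theorem 14).

The first result concerns relative error in $r$, not additive error in the cosine measure. The degree of the polynomial running time grows very quickly with $k$ and the accuracy, so the algorithm is of theoretical interest only.

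The closest earlier tool is Kadets' covering theorem [11]. It implies that treating the cones separately, as in [8], loses a factor of order $k$ (Proposition 3). Jordan, Lewis and Dimakis [10] study the largest ball in a union of polytopes when the center is prescribed. Balls of finite codimension inside a single member of a convex covering are studied by Raja [15] and by Kania and Maślany [12], who find the radius $k^{-1/2}$ in Hilbert space. We also use balls of finite codimension, but certify them with a weighted average of several cones.

Several devices below are classical: guessing a few constraints, as with core-sets [3], Auerbach's maximal-volume argument, the nerve map of a covering, and Peaucellier's inversion by two circles. The hardness of approximation uses the long code [5], with coverings by boxes in the role that partition systems play for set cover [6].

The paper is organized as follows. Section 2 contains notation and background. Section 3 defines and evaluates $\alpha_k$. Section 4 gives the algorithm, and Section 5 the two lower bounds. Section 6 lists open questions.

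## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$ and $t_+=\max\{t,0\}$. The closed Euclidean ball is $B(x,R)$, the orthogonal projection onto a subspace $W$ is $\Pi_W$, and $\operatorname{pspan}$ is the positive span. Inequalities between vectors are componentwise.

**Definition 1 (Cosine measure of a function [8]).** A unit vector $d$ is a *descent direction* of $F$ at $x$ if $F(x+td)<F(x)$ for all small $t>0$. Let $D^c$ be the set of all other unit vectors. Then
$$\operatorname{cm}(F;x)=\min_{\|u\|=1}\ \sup_{d\in D^c}u^\top d,$$
with value $-1$ if $D^c=\emptyset$. The minimizers are the *cosine vectors*.

Our input consists of nonempty finite sets $P_1,\dots,P_k$ of nonzero vectors in $\mathbb Q^n$, called *normals*. They define
$$F(x)=\min_{a\in[k]}\max_{p\in P_a}(-p^\top x),\qquad C_a=\{x:p^\top x>0\ \text{for all } p\in P_a\}.$$
Put $D=\bigcup_aC_a$ and $K=\mathbb R^n\setminus D$. The descent directions of $F$ at $0$ are the unit vectors in $D$. The sets $P_a$ correspond to the output of the facet enumeration in Step (1.1) of [8, Algorithm 2], so overlap is the only remaining difficulty.

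The set $K$ is the union, over all tuples $\tau=(p_a)\in P_1\times\dots\times P_k$, of the cones $O_\tau=\{x:p_a^\top x\le0\text{ for all }a\}$. By polarity,
$$\operatorname{dist}(u,O_\tau)=\max\{v^\top u: v\in\operatorname{pspan}\tau,\ \|v\|\le1\}.\tag{1}$$

**Definition 2 (Descent radius).** For $u\ne0$, let $\operatorname{rad}(u)=\operatorname{dist}(u,K)/\|u\|$. The *descent radius* is $r(F)=\max_{u\neq0}\operatorname{rad}(u)$.

For a unit vector $u$ we have $\operatorname{dist}(u,K)^2=1-(\sup_{d\in D^c}u^\top d)_+^2$. Hence
$$r(F)^2=1-\operatorname{cm}(F;0)_+^2 .$$
If $\operatorname{cm}(F;0)>0$, the cosine vectors are the unit maximizers of $\operatorname{rad}$. For a single cone, $r$ is the optimal value $t^*$ of the conic program in [8, Algorithm 2].

**Proposition 3.** *Let $r_a$ be the descent radius of $C_a$ alone. Then $\max_a r_a\le r(F)\le2k\max_ar_a$, and the ratio $r(F)/\max_a r_a$ can be arbitrarily close to $k$.*

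*Proof.* The first inequality is clear. Let $B(u,R)\subseteq D$ with $\|u\|=1$. Those sets $B(u,R)\cap\operatorname{cl}C_a$ that have interior points cover this ball. Kadets' theorem [11] states that convex bodies covering a convex body have total inradius at least its inradius. So some $\operatorname{cl}C_a$ contains a ball of radius $R/k$ whose center has norm at most $2$. For the last claim, take $k$ narrow, consecutive, slightly overlapping planar sectors of equal angle. ∎

We use four published results.

- **(F1)** Rational systems of weak and strict linear inequalities, and convex quadratic programs, can be solved in polynomial time [14]. In particular, $\operatorname{rad}(u)^2$ can be computed exactly in polynomial time for fixed $k$.
- **(F2)** Consider a solvable system of strict rational polynomial inequalities, of bounded degree and in a bounded number of variables. A rational solution can be found in polynomial time by cylindrical decomposition [4, Chapter 11].
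- **(F3)** For every $\delta>0$ there is an integer $h$ for which the following *Label Cover* problem is NP-hard [2, 16]. The input is a bipartite graph $(X\cup Y,E)$ with maps $\pi_e:[h]\to[h]$. A labeling $\lambda:X\cup Y\to[h]$ satisfies the edge $e=(x,y)$ if $\pi_e(\lambda(x))=\lambda(y)$. One must distinguish the case where some labeling satisfies all edges from the case where every labeling satisfies less than a fraction $\delta$ of them.
- **(F4)** The class $\exists\mathbb R\supseteq\mathrm{NP}$ consists of the problems reducible in polynomial time to real solvability of polynomial systems. The problem *ETR-INV* asks whether equations of the forms $X=1$, $X+Y=Z$ and $XY=1$ have a common solution with all variables in $[1/2,2]$. It is $\exists\mathbb R$-complete [1].

## 3 Covering a ball by boxes

**Definition 4 (Box cover).** A *box cover* of size $k$ is a family $b_1,\dots,b_k\in(0,\infty)^q$, for any $q\geq1$, such that the boxes $\prod_i[-b_{a,i},b_{a,i}]$ cover the unit ball of $\mathbb R^q$. Equivalently, every $s\ge0$ with $\|s\|\le1$ satisfies $s\le b_a$ for some $a$. The *mean* of the cover is $\max_a\frac1q\sum_ib_{a,i}$. Let $\beta_k$ be the infimum of the means, and let $\alpha_k=1/\beta_k$.

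Clearly $\beta_1=1$, and $\beta_k$ is nonincreasing.

**Lemma 5.** *For every box cover of size at most $k$ and every probability vector $\nu$ on $[q]$, we have $\max_a\sum_i\nu_ib_{a,i}\ge\beta_k$.*

*Proof.* Deleting a coordinate preserves the covering property. So does repeating one, since replacing the copies of a coordinate of $s$ by their maximum does not increase the norm. This proves the claim for rational $\nu$, and continuity gives the rest. ∎

**Proposition 6.** *Every $\alpha_k$ is finite. Moreover, $\alpha_2=4-2\sqrt2$ and $\alpha_k=\frac2{\sqrt\pi}\sqrt{\ln k}+O(1)$.*

*Proof. Two boxes.* The cover $(1,1/\sqrt2)$, $(1/\sqrt2,1)$ has mean $(2+\sqrt2)/4$.

Conversely, take any cover of size two and truncate its entries at $1$. Let $m_a=\min_ib_{a,i}$. Then $m_1^2+m_2^2\ge1$, since otherwise a vector supported on the minimizing coordinates is uncovered. On the circle $m_1^2+m_2^2=1$ we have $(1-m_1)(1-m_2)=(m_1+m_2-1)^2/2$. Hence, in general, $(1-m_1)(1-m_2)\le(1-1/\sqrt2)^2$.

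In each coordinate, one of the two boxes has entry $1$. Let $\theta$ be the fraction of coordinates where the first box does. The averages of the two boxes fall short of $1$ by at most $(1-\theta)(1-m_1)$ and $\theta(1-m_2)$. The product of these numbers is at most $\frac14(1-1/\sqrt2)^2$. So one average is at least $1-\frac12(1-1/\sqrt2)=(2+\sqrt2)/4$.

*Upper bound on $\alpha_k$.* Fix $T>0$, and put $H=\sqrt{\ln k+T^2}$ and $I=\int_0^Te^{-t^2}dt$. Suppose that $k$ boxes cover the ball of radius $H$ and that each has average entry below $I$.

For each nonempty $A\subseteq[k]$, some coordinate $i$ has $|A|^{-1}\sum_{a\in A}b_{a,i}<I$. This average is the integral over $t$ of the fraction of $a\in A$ with $b_{a,i}\ge t$. Hence some $t\in(0,T]$ satisfies
$$|\{a\in A:b_{a,i}\ge t\}|<e^{-t^2}|A|.$$
Starting from $A=[k]$, record $(i,t)$, replace $A$ by the set on the left, and repeat until $A$ is empty.

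The last step has $t^2\le T^2$. The other values of $t^2$ sum to at most $\ln k$, by telescoping. Let $s_i$ be the largest $t$ recorded with $i$, or $0$ if there is none. Then $\|s\|\le H$ and $s$ lies in no box, a contradiction. Thus $\alpha_k\le H/I$. For $k\ge2$, the choice $T=(\ln k)^{1/4}$ gives the stated upper bound.

*Lower bound on $\alpha_k$.* Let $\Lambda=\ln k$ be large and let $q=\lceil2\Lambda^3\rceil$. Take the $b_{a,i}$ independent, each distributed as $\|\gamma\|/\sqrt2$ for a standard Gaussian $\gamma\in\mathbb R^2$. Then $\Pr(b_{a,i}>t)=e^{-t^2}$ and $\mathbb E\,b_{a,i}=\sqrt\pi/2$. The average of a box is a $(2q)^{-1/2}$-Lipschitz function of the Gaussians. It therefore exceeds $\sqrt\pi/2+1/\Lambda$ with probability at most $e^{-q/\Lambda^2}\le k^{-2}$.

Round any $s\ge0$ with $\|s\|\le\sqrt\Lambda-2$ up to the grid $q^{-1/2}\mathbb Z^q$. The result has norm at most $\sqrt\Lambda-1$, and there are at most $e^{q^2}$ possible results. Each lies in no box with probability at most
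$$\exp\big(-ke^{-(\sqrt\Lambda-1)^2}\big)=\exp\big(-e^{2\sqrt\Lambda-1}\big).$$
As $q^2=O(\Lambda^6)$, a union bound gives $\beta_k\le(\sqrt\pi/2+1/\Lambda)/(\sqrt\Lambda-2)$ for large $k$. ∎

We can now state the main theorem. Its two parts are proved in Sections 4 and 5.1.

**Theorem 7.** *Fix $k\ge2$.*

*(i) For every $\alpha>\alpha_k$, a deterministic polynomial-time algorithm finds a rational $u\neq0$ with $\operatorname{rad}(u)\ge r(F)/\alpha$.*

*(ii) For every $1\le\alpha<\alpha_k$, it is NP-hard to compute a number in $[r(F)/\alpha,\ r(F)]$.*

## 4 Approximating the descent radius

Fix an integer $g$ such that $\varepsilon=1/g<\beta_k/9$, and put $\beta=\beta_k-4\varepsilon$. Let $\Delta$ be the finite set of probability vectors on $[k]$ whose entries are multiples of $1/(kg)$. An *$m$-extension* of a subspace $V$ is a subspace spanned by $V$ and at most $m$ normals.

### 4.1 Certificates for balls of bounded codimension

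For $x\in C_a$, define the *reach*
$$\rho_a(x,z)=\sup\{t\in[0,1]:x+tz\in C_a\}=\Big(\max\Big\{1,\ \max_{p\in P_a}\frac{-p^\top z}{p^\top x}\Big\}\Big)^{-1}.$$
For $\mu\in\Delta$ with support $A$ and a subspace $W$, let $T(\mu,W)$ be the set of pairs $(x,h)$ such that $h\ge0$, $x\in\bigcap_{a\in A}C_a$, and
$$\sum_{a\in A}\mu_a\rho_a(x,z)>h\quad\text{for all }z\in W^\perp\text{ with }\|z\|\le1 .$$
This set grows with $W$. By compactness, it is relatively open in $\mathbb R^n\times[0,\infty)$. The next lemma replaces it by linear inequalities.

**Lemma 8.** *Given $\mu\in\Delta$ and a subspace $W$ spanned by normals, one can compute in polynomial time a system of weak and strict linear inequalities whose solution set $\Omega(\mu,W)$ has these properties:*

*(i) $T(\mu,W)\subseteq\Omega(\mu,W)\subseteq\mathbb R^n\times[0,\infty)$;*

*(ii) if $(x,h)\in\Omega(\mu,W)$, $z\in W^\perp$ and $\|z\|\le(1-\varepsilon)h$, then $x+z\in D$.*

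*Proof.* Let $A$ be the support of $\mu$. Besides $h\ge0$, we write one inequality
$$\sum_{a\in A}\lambda_ap_a^\top x>\theta h\tag{2}$$
for each tuple $(p_a)_{a\in A}$ with $p_a\in P_a$. Here $\lambda\ge0$ is nonzero and $\theta\ge(1-\varepsilon)\|v\|$, where $v=\sum_a\lambda_a\Pi_{W^\perp}p_a$.

Any such choice gives (ii). Indeed, (2) implies $\sum_a\lambda_ap_a^\top(x+z)>0$ for every tuple, so $x+z$ cannot violate a constraint of every $C_a$ with $a\in A$.

It remains to choose $\lambda$ and $\theta$ so that (2) holds on $T(\mu,W)$. If some nonzero $\lambda\ge0$ gives $v=0$, find it by (F1) and put $\theta=0$.

Otherwise, let $G$ be the Gram matrix of the vectors $\Pi_{W^\perp}p_a$. The function $\sum_a\mu_a\ln\lambda_a-\frac12\lambda^\top G\lambda$ then attains its maximum over $\lambda>0$. At a maximizer, $\lambda_a(G\lambda)_a=\mu_a$ and $\lambda^\top G\lambda=1$. With $\kappa=1-\varepsilon/2$, (F2) therefore finds a rational $\lambda>0$ such that
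$$\lambda_a(G\lambda)_a>\kappa\mu_a\,\lambda^\top G\lambda\qquad(a\in A).$$
For $z=-v/\|v\|$, this says $-p_a^\top z>\kappa\mu_a\|v\|/\lambda_a$. Every $(x,h)\in T(\mu,W)$ thus satisfies
$$h<\sum_a\mu_a\rho_a(x,z)\le\sum_a\mu_a\frac{p_a^\top x}{-p_a^\top z}\le\frac{\sum_a\lambda_ap_a^\top x}{\kappa\|v\|}.$$
Take a rational $\theta$ between $(1-\varepsilon)\|v\|$ and $\kappa\|v\|$. ∎

The constant $\beta_k$ enters through the following lemma.

**Lemma 9.** *There is an integer $m=m(k,g)$ with the following property. Let $V$ be a subspace and $0<R\le1$. Suppose that $x+z\in D$ for all $z\in V^\perp$ with $\|z\|\le R$. Then $(x,\beta R)\in T(\mu,W)$ for some $\mu\in\Delta$ and some $m$-extension $W$ of $V$.*

*Proof.* Since $\rho_a(x,z)\ge R\rho_a(x/R,z)$, we may assume $R=1$. Let $I=\{a:x\in C_a\}$. For $a\in I$, put $N_a=\{-p/p^\top x:p\in P_a\}$. Then $x+z\in C_a$ if and only if $v^\top z<1$ for all $v\in N_a$. For each $a\notin I$, choose $p\in P_a$ with $p^\top x\le0$. Let $U_0$ be spanned by $V$ and these normals.

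*Step 1: removing the thin cones.* Put $M_j=(2kg)^j$ and $J_0=\emptyset$. Suppose that some $a\in I\setminus J_j$ has all of $N_a$ within distance $M_{j+1}$ of a $k$-extension of $U_j$. Call that extension $U_{j+1}$, put $J_{j+1}=J_j\cup\{a\}$, and repeat. The process stops at some $j\le k$. With $U=U_j$, $J=J_j$ and $M=M_j$, we have
$$\operatorname{dist}(v,U)\le M\qquad(v\in N_a,\ a\in J).\tag{3}$$
For $a\in I\setminus J$, every $k$-extension of $U$ is at distance more than $2kgM$ from some vector of $N_a$.

Choose $v_a\in N_a$, for $a\in I\setminus J$, to maximize the volume of the parallelotope spanned by the vectors $\Pi_{U^\perp}v_a$. Choosing them one at a time shows that the maximum is positive. Let $w_a$ be the component of $v_a$ orthogonal to $U$ and to the other chosen vectors. By maximality, $\|w_a\|>2kgM$.

Put $z_0=\sum_aw_a/\|w_a\|^2$, and let $U'$ be spanned by $U$ and the $v_a$. Then $z_0\in U^\perp$, and $v_a^\top z_0=1$ for each $a\in I\setminus J$. Therefore
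$$\|z_0\|\le\frac{\varepsilon}{2M},\qquad x+z_0+z\notin C_a\quad(a\notin J,\ z\perp U').\tag{4}$$
Since $x+z_0\in D$, the set $J$ is nonempty.

*Step 2: persistent profiles.* The *profile* of a vector $z$ is $(\varepsilon\lceil\rho_a(x,z)/\varepsilon\rceil)_{a\in J}$. There are at most $g^k$ profiles. Let $\ell=k(2kg)^{2k+2}$. Call a profile *persistent* if, for every $k\ell$-extension $W'$ of $U'$, it is the profile of some $z\perp W'$ with $\|z\|\le1$.

For each profile that is not persistent, choose an extension witnessing this. Let $W$ be the sum of $U'$ and these extensions. It is an $m$-extension of $V$ with $m=k(k+2)+g^kk\ell$. Every $z\in W^\perp$ with $\|z\|\le1$ has a persistent profile. List the persistent profiles as $b^1,\dots,b^q$.

*Step 3: persistent profiles form a box cover.* We claim that for each $s\in[0,\infty)^q$ with $\|s\|\le1-\varepsilon$, some $a\in J$ satisfies $s_i\le b^i_a+\varepsilon$ for all $i$.

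Suppose instead that each $a\in J$ has an index $i(a)$ with $s_{i(a)}>b_a^{i(a)}+\varepsilon$. In particular, $b_a^{i(a)}<1$. Renumber so that the indices $i(a)$ fill $[f]$, where $f\le k$.

For $i=1,\dots,f$ in turn, and within each $i$ for $l=1,\dots,\ell$, do the following. Let $W'$ be spanned by $U'$ and all vectors $v_{a,l'}$ chosen so far. It is a $k\ell$-extension of $U'$. Take $z\perp W'$ with $\|z\|\le1$ and profile $b^i$. For each $a$ with $i(a)=i$, choose $v_{a,l}\in N_a$ with $v_{a,l}^\top z\ge1/b_a^i$. Let $z_{i,l}$ be the projection of $z$ onto the span of $W'$ and these new vectors.

The projection preserves the displayed inner products and the orthogonality to $W'$. Hence the $z_{i,l}$ have norm at most $1$ and are mutually orthogonal. Each is also orthogonal to $U'$ and to all vectors $v$ chosen in earlier rounds.

Now select $l_f,l_{f-1},\dots,l_1$, in this order, and write $v_a=v_{a,l_{i(a)}}$ for $a\in J$. When $l_i$ is to be selected, the $v_a$ with $i(a)>i$ are already known. By (3) and Bessel's inequality,
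$$\sum_{l=1}^{\ell}\ \sum_{a:\,i(a)>i}(v_a^\top z_{i,l})^2\le kM^2\le\ell\Big(\frac{\varepsilon}{2k}\Big)^2 .$$
So we can select $l_i$ with $|v_a^\top z_{i,l_i}|\le\varepsilon/(2k)$ whenever $i(a)>i$. When $i(a)<i$, this inner product is zero.

Put $z^*=\sum_{i\le f}s_iz_{i,l_i}$. By (3) and (4), $|v_a^\top z_0|\le\varepsilon/2$ for $a\in J$. Hence
$$v_a^\top(z_0+z^*)\ge\frac{s_{i(a)}}{b_a^{i(a)}}-\frac\varepsilon2-\frac\varepsilon2>1\qquad(a\in J).$$
Together with (4), this gives $x+z_0+z^*\notin D$. But $z_0+z^*$ lies in $V^\perp$ and has norm at most $\varepsilon/2+\|s\|\le1$. This contradiction proves the claim.

*Step 4: the weights.* By Step 3, the vectors $\big((b_a^i+\varepsilon)/(1-\varepsilon)\big)_{i\in[q]}$, for $a\in J$, form a box cover. Lemma 5 gives $\max_a\sum_i\nu_ib_a^i\ge\beta_k-2\varepsilon$ for every probability vector $\nu$. By the minimax theorem, some probability vector $\mu$ on $J$ has $\sum_a\mu_ab_a^i\ge\beta_k-2\varepsilon$ for all $i$. Thus
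$$\sum_a\mu_a\rho_a(x,z)>\beta_k-3\varepsilon\qquad(z\in W^\perp,\ \|z\|\le1).$$
Round the entries of $\mu$ down to multiples of $1/(kg)$, and give the missing mass to one index in $J$. This costs at most $\varepsilon$ and yields $\mu\in\Delta$ with $(x,\beta)\in T(\mu,W)$. ∎

### 4.2 Combining the certificates

For each subspace $V$ spanned by normals, cover the unit ball of $V\times\mathbb R$ by open boxes of diameter at most $\varepsilon$, called *cells*. We use a grid in a rational orthogonal basis of $V$ whose vectors have lengths in $[1,2]$. The cells then have rational descriptions computable in polynomial time. If $\dim V\le d$, their number is at most some $n_g(d)$ depending only on $g$ and $d$.

A *pattern* for $V$ is a set $\Lambda$ of pairs $(Q,\sigma)$, where $Q$ is a cell and $\emptyset\ne\sigma\subseteq\Delta$. For $W\supseteq V$, let $S(V,W,\Lambda)$ be the linear system
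$$(y_{Q,\sigma},h_{Q,\sigma})\in Q,\qquad(u+y_{Q,\sigma},\,h_{Q,\sigma})\in\Omega(\mu,W)\qquad\big((Q,\sigma)\in\Lambda,\ \mu\in\sigma\big).$$
Its unknowns are $u\in\mathbb R^n$ and the pairs $(y_{Q,\sigma},h_{Q,\sigma})\in V\times\mathbb R$. Finally, put
$$L=kg,\qquad d_0=0,\qquad d_{t+1}=d_t+n_g(d_t)\,2^{|\Delta|}\,|\Delta|\,m .$$

> **Algorithm 1: Approximating $r(F)$ when the descent cones may overlap**
>
> Given $P_1,\dots,P_k$ and $g$.
>
> **0. Initialization.** Let $u^*$ be any nonzero rational vector.
>
> **1. Outer loop.** Enumerate all chains $\{0\}=V_0\subseteq\dots\subseteq V_L$ in which $V_t$ is spanned by at most $d_t$ normals, together with all patterns $\Lambda_t$ for $V_t$, $0\le t<L$.
>
> (1.1) Join the systems $S(V_t,V_{t+1},\Lambda_t)$, $0\le t<L$, so that they share only the unknown $u$.
>
> (1.2) If the joint system is solvable and $\inf\|u\|>0$, find a solution with $\|u\|\le(1+\varepsilon)\inf\|u\|$. If $\operatorname{rad}(u)>\operatorname{rad}(u^*)$, set $u^*=u$.
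>
> **2. Output.** Return $u^*$ and the bound $\operatorname{cm}(F;0)\le\sqrt{1-\operatorname{rad}(u^*)^2}$.

For fixed $k$ and $g$, there are polynomially many chains and boundedly many patterns. In Step (1.2), we minimize $\|u\|^2$ over the closure of the solution set and then move slightly toward a solution. By (F1) and Lemma 8, the running time is polynomial. Two more lemmas are needed for correctness.

**Lemma 10.** *Suppose that $B(c,1)\subseteq D$ and that $V$ is spanned by at most $d_t$ normals. There are a subspace $W\supseteq V$ spanned by at most $d_{t+1}$ normals and a pattern $\Lambda$ such that:*

*(i) $S(V,W,\Lambda)$ has a solution with $u=c$;*

*(ii) every solution satisfies $u+x\in D$ for all $x\in V\oplus W^\perp$ with $\|x\|\le(1-\varepsilon)(\beta-\varepsilon)$.*

*Proof.* Consider the hemisphere
$$\Sigma=\{(y,h)\in V\times[0,\infty):\|y\|^2+h^2=\beta^2\}.$$
Let $G_\mu$ be the set of $(y,h)\in\Sigma$ such that $(c+y,h)\in T(\mu,W')$ for some $m$-extension $W'$ of $V$. These sets are relatively open. They cover $\Sigma$, because Lemma 9 applies at $c+y$ with $R=\sqrt{1-\|y\|^2}$, and $\beta R\ge h$.

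Let $\Lambda$ consist of the pairs $(Q,\sigma)$ with $Q\cap\bigcap_{\mu\in\sigma}G_\mu\neq\emptyset$. Choose a point in each such intersection and, for each $\mu\in\sigma$, a corresponding extension $W'$. Let $W$ be the sum of all these extensions. Since $T(\mu,W')\subseteq T(\mu,W)\subseteq\Omega(\mu,W)$, the chosen points prove (i).

For (ii), take any solution. Let $(\psi_Q)$ be a partition of unity on $\Sigma$ subordinate to the cells. Choose continuous $\phi_\mu\ge0$ on $\Sigma$, positive only on $G_\mu$, with $\max_\mu\phi_\mu\equiv1$. For nonempty $\sigma\subseteq\Delta$, put
$$\omega_\sigma=\Big(\min_{\mu\in\sigma}\phi_\mu-\max_{\mu\notin\sigma}\phi_\mu\Big)_+ ,$$
where an empty maximum is $0$. Sorting the values $\phi_\mu$ shows that $\sum_\sigma\omega_\sigma\equiv1$. If $\psi_Q\omega_\sigma>0$ at some point, then $(Q,\sigma)\in\Lambda$. We may therefore define the continuous map
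$$\Phi=(\Phi_1,\Phi_2)=\sum_{(Q,\sigma)\in\Lambda}\psi_Q\,\omega_\sigma\cdot(y_{Q,\sigma},h_{Q,\sigma}).$$
It satisfies $\|\Phi(\xi)-\xi\|\le\varepsilon$ on $\Sigma$. If $\phi_\mu(\xi)=1$, then every $\sigma$ with $\omega_\sigma(\xi)>0$ contains $\mu$. By convexity,
$$(u+\Phi_1(\xi),\Phi_2(\xi))\in\Omega(\mu,W).\tag{5}$$

Write $x=y_0+z$ with $y_0\in V$ and $z\in W^\perp$. Identify $\Sigma$ with the ball of radius $\beta$ in $V$. The map $y\mapsto y_0+y-\Phi_1(y)$ sends this ball into itself. Brouwer's theorem gives $\xi\in\Sigma$ with $\Phi_1(\xi)=y_0$. Since $\|\Phi(\xi)\|\ge\beta-\varepsilon$,
$$\Phi_2(\xi)^2\ge(\beta-\varepsilon)^2-\|y_0\|^2\ge\frac{\|z\|^2}{(1-\varepsilon)^2}.$$
Now (5) and Lemma 8(ii) give $u+y_0+z\in D$. ∎

Lemma 10 says nothing about the directions in $W\cap V^\perp$. We recover them by using the fact that each $O_\tau$ is defined by only $k$ inequalities.

**Lemma 11.** *Let $V_0\subseteq\dots\subseteq V_L$. Suppose that, for each $t<L$, we have $u+x\in D$ for all $x\in V_t\oplus V_{t+1}^\perp$ with $\|x\|\le R$. Then $B(u,(1-\varepsilon)R)\subseteq D$.*

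*Proof.* Suppose that $u+x\in O_\tau$ and $\|x\|\le(1-\varepsilon)R$. Let $U=\operatorname{span}\tau$. Replacing $x$ by $\Pi_Ux$, we may assume $x\in U$.

The $L$ subspaces $E_t=V_{t+1}\cap V_t^\perp$ are mutually orthogonal. Hence $\sum_t\operatorname{tr}(\Pi_U\Pi_{E_t}\Pi_U)\le k$, and some term is at most $k/L=\varepsilon$. For this $t$, the operator $\mathcal M=\Pi_U(I-\Pi_{E_t})$ on $U$ is symmetric, with all eigenvalues at least $1-\varepsilon$.

The vector $x'=(I-\Pi_{E_t})\mathcal M^{-1}x$ lies in $E_t^\perp=V_t\oplus V_{t+1}^\perp$. Its squared norm is $x^\top\mathcal M^{-1}x\le R^2$, so $u+x'\in D$. But $\Pi_Ux'=x$, so $u+x'\in O_\tau$, a contradiction. ∎

**Theorem 12.** *Algorithm 1 returns $u^*$ with $\operatorname{rad}(u^*)\ge(\beta_k-9\varepsilon)\,r(F)$. Consequently, Theorem 7(i) holds.*

*Proof.* Assume $r(F)>0$. Scaling a maximizer of $\operatorname{rad}$ gives $c$ with $B(c,1)\subseteq D$ and $\|c\|=(1+\varepsilon)/r(F)$. Apply Lemma 10 repeatedly, starting from $V_0=\{0\}$. This produces a chain and patterns that occur in the outer loop, and their joint system has a solution with $u=c$.

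By Lemmas 10 and 11, every solution of this system satisfies $B(u,(1-\varepsilon)^2(\beta-\varepsilon))\subseteq D$. As $0\notin D$, we have $\inf\|u\|>0$. The solution found in Step (1.2) has $\|u\|\le(1+\varepsilon)^2/r(F)$, so
$$\operatorname{rad}(u)\ge\frac{(1-\varepsilon)^2}{(1+\varepsilon)^2}(\beta_k-5\varepsilon)\,r(F)\ge(\beta_k-9\varepsilon)\,r(F).\qquad∎$$

## 5 Lower bounds

### 5.1 Approximation below $\alpha_k$

Every box cover gives a hardness result.

**Theorem 13.** *If there is a rational box cover of size $k$ with mean $\bar\beta$, then approximating $r(F)$ within any factor $1\le\alpha<1/\bar\beta$ is NP-hard. Consequently, Theorem 7(ii) holds.*

*Proof.* Let the cover be $b_1,\dots,b_k\in\mathbb Q^q$. Fix a small rational $\varepsilon\in(0,1)$, and take a Label Cover instance from (F3) with $\delta=\varepsilon/4$. Let $N=|X\cup Y|$ and $\kappa=\varepsilon/(2h)$. Put $\eta=\varepsilon\zeta/N$, where $\zeta>0$ is a small rational constant chosen below.

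The coordinates of the space are:

- a scalar $t$;
- a scalar $v_{x,j}$ for each vertex $x\in X\cup Y$ and each $j\in[h]$;
- a scalar $z_{x,f}$ for each $x\in X$ and each map $f:[h]\to[q]$.

Abbreviate $w=(N/\varepsilon)v$. All $k$ cones share the constraints
$$w_{x,j}>-\kappa t,\qquad\Big|\sum_jw_{x,j}-t\Big|<\kappa t,\qquad w_{y,\pi_e(j)}>w_{x,j}-\kappa t.\tag{6}$$
The first two are imposed at every vertex, and the third at every edge $e=(x,y)$. The cone $C_a$ has the further constraints
$$|z_{x,f}|<\eta\sum_jb_{a,f(j)}\,w_{x,j}\qquad\text{for all }(x,f).\tag{7}$$
Since $h$ and $q$ are constants, the construction has polynomial size.

*Suppose that a labeling $\lambda$ satisfies all edges.* Let $c$ be the point with $t=1$, $z=0$ and $w$ the indicator vector of $\lambda$. Then $\|c\|\le1+\varepsilon$.

In $B(c,(1-\varepsilon)\eta)$, the values $t$ and $w_{x,j}$ differ from those at $c$ by at most $\zeta$. Choose $\zeta$, depending only on $\varepsilon$, $h$ and the cover, so small that throughout this ball (6) holds and
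$$\sum_jb_{a,f(j)}w_{x,j}>(1-\varepsilon)\,b_{a,f(\lambda(x))}\qquad\text{for all }a,x,f.$$
For a point of the ball, put
$$s_i=\frac{\max\{|z_{x,f}|:f(\lambda(x))=i\}}{(1-\varepsilon)\eta}\qquad(i\in[q]).$$
The maxima run over disjoint sets of coordinates, so $\|s\|\le1$. Thus $s\le b_a$ for some $a$, and (7) holds for this $a$. The ball therefore lies in $D$, and
$$r(F)\ge\eta\,\frac{1-\varepsilon}{1+\varepsilon}.$$

*Suppose that every labeling satisfies less than a fraction $\delta$ of the edges.* Let $u=(t,v,z)\in D$ be a unit vector. By (6), $0<t\le1$, and the weights $\bar w_{x,j}=(w_{x,j}/t)_+$ sum to at most $1+\varepsilon$ at each vertex.

We claim that some $x\in X$ has all its weights below $\varepsilon$. Otherwise, give each $x\in X$ a label of weight at least $\varepsilon$. By (6), the image of this label along any edge has weight at least $\varepsilon/2$. Each $y\in Y$ has at most $4/\varepsilon$ labels of such weight. Choosing one of them at random satisfies an expected fraction at least $\varepsilon/4$ of the edges, a contradiction.

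Take such a vertex $x$. Distribute its labels among $q$ classes, always adding the next label to a lightest class. This defines $f:[h]\to[q]$ in which each class has weight at most $(1+\varepsilon)/q+\varepsilon$. For this $(x,f)$ and every $a$, the right side of (7) is at most $\eta\bar\beta(1+(q+1)\varepsilon)$. Changing the single coordinate $z_{x,f}$ by at most this amount moves $u$ out of all the cones. Hence
$$r(F)\le\eta\bar\beta\,\big(1+(q+1)\varepsilon\big).$$

The ratio of the two bounds tends to $1/\bar\beta$ as $\varepsilon\to0$. Finally, enlarging boxes slightly shows that rational covers have means arbitrarily close to $\beta_k$. ∎

### 5.2 Exact computation with two cones

For one cone, $r(F)$ is the value of a convex program. A second cone is enough to encode arbitrary polynomial systems.

**Theorem 14.** *Fix $k\ge2$. Given $F$ and a rational $\sigma\in(0,1]$, deciding whether $\operatorname{cm}(F;0)\le\sqrt{1-\sigma}$ is $\exists\mathbb R$-complete. Moreover, the solution set of any solvable ETR-INV instance is homeomorphic to the set of cosine vectors of some $F$ with $k=2$.*

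*Proof.* The condition is $r(F)^2\ge\sigma$. By (1), it states that there are a unit vector $u$ and, for each $\tau$, a vector $v_\tau\in\operatorname{pspan}\tau$ with $\|v_\tau\|\le1$ and $v_\tau^\top u\ge\sqrt\sigma$. So the problem is in $\exists\mathbb R$. Since cones may be repeated, it suffices to prove hardness for $k=2$.

*From ETR-INV to unit circles.* We use planar vectors $u_i=(\xi_i,\zeta_i)$, $i\in[m]$. Each variable $X$ of the instance receives one such vector, and $X$ stands for $8\xi_i$. Each equation $XY=1$ receives two further vectors $u_i,u_j$ and is replaced by
$$80\xi_i=9(X-Y),\qquad82\xi_j=9(X+Y),\qquad40\zeta_i=41\zeta_j .$$
Keep the linear equations and the ranges of the instance, and add $\zeta_i\ge0$ for all $i$. Call the resulting linear system $\mathcal L$.

If $u_i$ and $u_j$ are unit vectors, the three equations give
$$81=41^2-40^2=(41\xi_j)^2-(40\xi_i)^2=81XY.$$
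Conversely, $XY=1$ in $[1/2,2]$ implies $|X-Y|\le3/2$ and $X+Y\le5/2$. The three equations then have a unique solution in unit vectors with $\zeta_i,\zeta_j\ge0$.

So the solutions of $\mathcal L$ in unit vectors correspond homeomorphically to the solutions of the instance. In each of them, $|\xi_i|\le7/25$ for all $i$. That is, every $u_i$ lies on the short arc between $p^\pm=(\pm7/25,\,24/25)$.

*The two cones.* We work with $u=(u_1,\dots,u_m,t_1,t_2)$. Write $\mathcal L$ as a list of inequalities $l^\top(u_1,\dots,u_m)+b\ge0$. For each of them, put
$$\gamma=|b|+1,\qquad\kappa_1=b+\gamma,\qquad\kappa_2=b+\frac{\|l\|^2+b^2}{2\gamma},\qquad w=(l,\kappa_1,\kappa_2).$$
Expanding gives $\|w\|=\kappa_1+\kappa_2-b>0$. When $t_1=t_2=1$, the inequality is therefore equivalent to $w^\top u\ge\|w\|$.

Both $P_1$ and $P_2$ contain all these vectors $w$ and the coordinate vectors of $t_1$ and $t_2$. In addition, $P_1$ contains a copy of $p^+$ in each plane $i$, and $P_2$ contains a copy of $p^-$ in each plane. Then $K$ is the union of the half-spaces $\{w^\top u\le0\}$, $\{t_1\le0\}$, $\{t_2\le0\}$ and the cones
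$$O_{ij}=\{u:(p^+)^\top u_i\le0,\ (p^-)^\top u_j\le0\}.$$

Normalize $\|u\|^2=m+2$, and suppose that $\operatorname{dist}(u,K)\ge1$. Then $t_1,t_2\ge1$ and $\|u_i\|\ge\operatorname{dist}(u,O_{ii})\ge1$ for all $i$. The normalization forces equality throughout. The distances to the half-spaces $\{w^\top u\le0\}$ then show that $\mathcal L$ holds.

Conversely, take a solution of $\mathcal L$ in unit vectors and set $t_1=t_2=1$. Its distance to each of the half-spaces is at least $1$. Since $u_i\in\operatorname{pspan}\{p^+,p^-\}$, formula (1) gives $\operatorname{dist}(u,O_{ii})=1$. For $i\ne j$, as $(p^+)^\top p^-=527/625$,
$$\operatorname{dist}(u,O_{ij})^2=\big((p^+)^\top u_i\big)^2+\big((p^-)^\top u_j\big)^2\ge2\,(527/625)^2>1.$$

Thus $r(F)^2\le1/(m+2)$, with equality exactly when the instance is solvable. In that case the cosine vectors are the points just described, divided by $\sqrt{m+2}$. Take $\sigma=1/(m+2)$ and apply (F4). ∎

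## 6 Conclusion

The disjointness assumption in [8, Algorithm 2] cannot be dropped from an exact polynomial-time method unless P = NP, even when there are two cones and their normals are given. For a fixed number $k$ of overlapping cones, the loss of order $k$ from treating them separately can be reduced to any factor above $\alpha_k$, and to no factor below it unless P = NP.

Several questions remain. We do not know whether the factor $\alpha_k$ itself can be attained, nor the exact value of $\alpha_k$ for $k\ge3$. It would also be useful to reach factors near $\alpha_k$ with a running time whose degree is moderate, or independent of $k$.

## References

1. M. Abrahamsen, A. Adamaszek, T. Miltzow, *The art gallery problem is ∃ℝ-complete*, J. ACM 69 (2022).
2. S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy, *Proof verification and the hardness of approximation problems*, J. ACM 45 (1998).
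3. M. Bădoiu, S. Har-Peled, P. Indyk, *Approximate clustering via core-sets*, STOC 2002.
4. S. Basu, R. Pollack, M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.
5. M. Bellare, O. Goldreich, M. Sudan, *Free bits, PCPs, and nonapproximability—towards tight results*, SIAM J. Comput. 27 (1998).
6. U. Feige, *A threshold of ln n for approximating set cover*, J. ACM 45 (1998).
7. W. Hare, G. Jarry-Bolduc, *A deterministic algorithm to compute the cosine measure of a finite positive spanning set*, Optim. Lett. 14 (2020).
8. W. Hare, G. Jarry-Bolduc, C. Planiden, *The cosine measure of a function at a point*, arXiv:2608.07716 (2026).
9. C. Jones, M. McPartlon, *Spherical discrepancy minimization and algorithmic lower bounds for covering the sphere*, SODA 2020.
10. M. Jordan, J. Lewis, A. G. Dimakis, *Provable certificates for adversarial examples: fitting a ball in the union of polytopes*, arXiv:1903.08778 (2019).
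11. V. Kadets, *Coverings by convex bodies and inscribed balls*, Proc. Amer. Math. Soc. 133 (2005).
12. T. Kania, N. Maślany, *Raja's covering index of $L_p$ spaces*, arXiv:2512.13249 (2025).
13. T. G. Kolda, R. M. Lewis, V. Torczon, *Optimization by direct search: new perspectives on some classical and modern methods*, SIAM Rev. 45 (2003).
14. M. K. Kozlov, S. P. Tarasov, L. G. Khachiyan, *The polynomial solvability of convex quadratic programming*, USSR Comput. Math. Math. Phys. 20 (1980).
15. M. Raja, *A covering index for Banach spaces*, arXiv:2503.03721 (2025).
16. R. Raz, *A parallel repetition theorem*, SIAM J. Comput. 27 (1998).
17. R. G. Regis, *On the properties of the cosine measure and the uniform angle subspace*, Comput. Optim. Appl. 78 (2021).
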